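# Feature selection and grouping in polynomial time with one more observation than the oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a linear model whose $p$ coefficients take at most $K$ distinct nonzero values, where both the values and the groups are unknown. An oracle that knows the groups needs $K$ observations. We show that $K+1$ suffice for an algorithm that runs in polynomial time for every fixed $K$, however many coefficients are nonzero, and that $K$ do not suffice for any method. The values may be arbitrary real numbers, and the design needs only a bounded density. The errors may be adversarial but must be exponentially small in a power of $p$; some restriction of this kind is unavoidable at this sample size. The algorithm finds an integer polynomial relation among the data and reads the coefficients from its gradient. More generally, $K+1$ observations suffice for every polynomial regression model of bounded degree with $K$ real parameters and an unknown integer structure. For finely discretized designs and most values, grouping is possible in time polynomial in $K$ as well.

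**Keywords** Feature grouping · Feature selection · High-dimensional · Lattice basis reduction · Oracle estimator

## 1 Introduction

Many regression problems have far more predictors than distinct effects. Consider the linear model

$$y_i=\boldsymbol x_i^\top\boldsymbol\beta^0+\epsilon_i\quad(i=1,\dots,n),\tag{1}$$

where $\boldsymbol\beta^0\in\mathbb R^p$ has $s$ nonzero entries that take at most $K$ distinct values, called levels. Feature selection and grouping ask for the set of zeros and for the partition of the other indices by level. Once these are known, only $K$ parameters remain.

Convex grouping penalties were proposed by Tibshirani et al. (2005), Bondell and Reich (2008) and She (2010), and non-convex ones by Shen et al. (2012) and Zhu et al. (2013). Qin et al. (2021) added sign constraints. They proved that the global minimizer of their criterion equals the oracle estimator with high probability, and so has the risk of a $K$-parameter model. Their guarantee for a computable estimator rests on an eigenvalue condition and on a bound, taken as given, on the number of groups in the output. Ke et al. (2015) group a preliminary estimate, which must itself be accurate. Wang et al. (2022) and Behdin et al. (2026) analyze global solutions of combinatorial programs.

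These results leave open whether an efficient method can work with a sample size governed by $K$ rather than $s$. When computation is ignored, the noiseless sample size is known to be governed by continuous dimension (Wu and Verdú 2010). But the natural linear program needs about $p/2$ noiseless observations even for coefficients equal to $\pm1$ (Mangasarian and Recht 2011).

Lattice methods do much better when the possible values are known. Building on Lagarias and Odlyzko (1985) and Frieze (1986), Gamarnik and Zadik (2018) recovered rational coefficients with a bounded common denominator from one very accurate observation. Gamarnik et al. (2021) allowed irrational coefficients from a rationally independent set known to the learner. Zadik et al. (2022) and Diakonikolas and Kane (2022) treated the dual problem of finding a direction in which a point cloud is discrete. The former assume values on a one-dimensional lattice. The latter allow unknown values, with a sample size that corresponds here to $n$ of order $p$. To our knowledge, for $K\ge2$ unknown real levels and a Gaussian design, no polynomial-time method was known to succeed with $o(s)$ observations, even without noise.

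This paper has three main results.

1. For every fixed $K$, the smallest sample size at which the grouping can be recovered is $K+1$, and it is attained in polynomial time (Theorems 1 and 2). We assume no sparsity, no restricted eigenvalue condition and no arithmetic property of the levels, and the statistician does not choose the design.
2. The same sample size suffices for every regression function that is an unknown integer polynomial of bounded degree in the predictors and in $K$ unknown real parameters (Theorem 3). Thus all of the discrete structure of such a model costs a single observation. If each of $n$ observations has its own structure, all but $K$ of the $n$ regression functions are recovered.
3. For finely discretized designs and most levels, $K+1$ observations give the grouping in time polynomial in both $p$ and $K$ (Theorem 4).

These are high-precision results. Theorem 1 shows that exponentially small noise is necessary when $n$ is bounded, but our sufficient exponent is larger than the necessary one. We do not propose the algorithms for data with ordinary noise levels.

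Several ingredients are borrowed. Treating maximal minors as unknowns is the MaxMinors method for rank-metric codes over finite fields (Bardet et al. 2020a, b). Finding a polynomial relation by basis reduction goes back to Kannan et al. (1988), and our union bounds follow Frieze (1986). Reading a solution from the derivatives of a resultant is classical (Gelfand et al. 1994). The two successive reductions in Theorem 4 are in the spirit of Nguyen and Stern (1999). The main new step is to show that *every* short approximate relation determines the regression function stably, so the relation need not be unique. This is what permits arbitrary levels, including ones such as $1,2,3$ and levels very close to them.

Section 2 states the problem and its statistical limits. Section 3 develops the algorithm, Sect. 4 gives the two extensions, and Sect. 5 concludes. The proofs are in the Appendix.

We use the following notation. The design matrix is $X=(\boldsymbol x_1,\dots,\boldsymbol x_n)^\top$. For a matrix $A$, the submatrices with columns in $I$ and with rows in $I$ are $A_I$ and $A^I$. For a polynomial $G$, $\|G\|_1$ is the sum of the absolute values of its coefficients, and $[G]_k$ is its homogeneous part of degree $k$. We write $\mu$ for the uniform probability measure on a cube $[-1,1]^m$, and $\log$ for the logarithm to base 2. Running times count bit operations.

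## 2 Constrained estimation problem

Let $\mathcal G_0^0=\{j:\beta_j^0=0\}$. Let $\mathcal G_1^0,\dots,\mathcal G_{K^0}^0$ be the sets on which $\boldsymbol\beta^0$ takes its nonzero levels $\alpha_1^0,\dots,\alpha_{K^0}^0$. Together these sets form the true grouping $\mathcal G^0$. Let $Z^0$ be the $p\times K^0$ matrix of indicators of the nonzero groups, so that $\boldsymbol\beta^0=Z^0\boldsymbol\alpha^0$.

For non-negative coefficients, the oracle estimator is

$$\hat{\boldsymbol\beta}^{\rm ora}=Z^0\hat{\boldsymbol\alpha},\qquad\hat{\boldsymbol\alpha}=\arg\min_{\boldsymbol\alpha\ge\mathbf0}\|\boldsymbol y-XZ^0\boldsymbol\alpha\|^2,\tag{2}$$

computed from the recorded data with a fixed rule for ties. Let $\gamma_{\min}$ be the smallest gap between distinct elements of $\{0,\beta_1^0,\dots,\beta_p^0\}$.

We first record what no method can do.

**Theorem 1** *Fix $K\ge1$ and let $p\to\infty$. Let the $x_{ij}\sim N(0,1)$ and $\epsilon_i\sim N(0,\sigma^2)$ be independent. Let $\Theta$ be the set of vectors in $[0,2K+1]^p$ with $K^0=K$ and $\gamma_{\min}\ge1$. Suppose that either*

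1. *$n\le K$ and $\sigma=0$, or*
2. *$n\le p/\{4\log(2p)\}$ and $2^{-p/(2n)}\le\sigma\le1$.*

*Then every estimator $\hat{\mathcal G}$ satisfies $\inf_{\boldsymbol\beta^0\in\Theta}\mathrm{pr}(\hat{\mathcal G}=\mathcal G^0)\to0$.*

Thus $K+1$ observations are needed even under sign constraints, and a bounded number of observations must be exponentially accurate.

For the positive results we make the following assumptions, where $b$ and $L$ are positive integers known to the algorithm.

**(A1)** $\mathrm{pr}(X\notin[-1,1]^{n\times p})\le\delta$, and $\mathrm{pr}(X\in E)\le2^b\mu(E)$ for every Borel set $E\subset[-1,1]^{n\times p}$.

**(A2)** The recorded data $\tilde x_{ij},\tilde y_i$ are multiples of $\eta=2^{-L}$ with $|\tilde x_{ij}-x_{ij}|\le\eta$ and $|\tilde y_i-\boldsymbol x_i^\top\boldsymbol\beta^0|\le\eta$.

**(A3)** $K^0\le K$ and $\|\boldsymbol\beta^0\|_1\le2^b$, where $1\le K<p$.

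Assumption (A1) is weak because $b$ may be any polynomial in $p$. For example, suppose that the rows are independent $N(\mathbf0,\Sigma)$ with $\Sigma_{jj}\le1$. Dividing $X$ and $\boldsymbol y$ by $R=\{2\ln(2np/\delta)\}^{1/2}$ gives (A1) for any $b\ge np\log\{R/\lambda_{\min}^{1/2}(\Sigma)\}$. The smallest eigenvalue may therefore be exponentially small. The assumption also holds for an arbitrary matrix with entries in $[-1/2,1/2]$ after an exponentially small uniform perturbation.

Assumption (A2) follows by rounding whenever $\max_i|\epsilon_i|\le\eta/2$. The errors may depend on $X$ and $\boldsymbol\beta^0$ in any way.

## 3 Lattice-based method

From now on $n=K+1$, unless stated otherwise. Any further observations can be included in the final least squares fit.

### 3.1 Basis reduction

We use the algorithm of Lenstra et al. (1982, Propositions 1.12 and 1.26). Given a rational basis of a lattice of rank $N$, it computes in polynomial time a basis $\boldsymbol b_1,\dots,\boldsymbol b_N$ with the following property. If the lattice contains $k$ linearly independent vectors of length at most $R$, then

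$$\|\boldsymbol b_j\|\le2^{(N-1)/2}R\quad(j=1,\dots,k).\tag{3}$$

Its standard application to integer relations is as follows.

**Lemma 1** *Given $\boldsymbol w\in\mathbb Q^N$ and a rational $\rho>0$, one can compute in polynomial time a nonzero $\boldsymbol c\in\mathbb Z^N$ with the following property. If some nonzero $\boldsymbol c^0\in\mathbb Z^N$ has $\|\boldsymbol c^0\|_1\le H$ and $|\boldsymbol w^\top\boldsymbol c^0|\le H\rho$, then $\|\boldsymbol c\|_1\le2^NH$ and $|\boldsymbol w^\top\boldsymbol c|\le2^NH\rho$.*

We also need the fact that a polynomial which is small at a random point has small coefficients.

**Lemma 2** *There is an absolute constant $C_1\ge1$ such that, for every real polynomial $G$ of degree at most $D\ge1$ in $m$ variables and every $t>0$,*

$$\mu\{|G|<t^D\|G\|_1\}\le C_1Dmt.$$

### 3.2 Formulation as an integer relation problem

Let $I$ range over the $N=\binom pK$ subsets of $\{1,\dots,p\}$ of size $K$. For $\boldsymbol\omega\in\mathbb Z^N$, define the polynomial

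$$F_\omega(X,\boldsymbol y)=\sum_I\omega_I\det[X_I,\boldsymbol y].\tag{4}$$

For any $p\times K$ matrix $Z$, multilinearity of the determinant in its first $K$ columns gives

$$\det[XZ,\boldsymbol y]=\sum_I\det(Z^I)\det[X_I,\boldsymbol y].\tag{5}$$

The left side vanishes when $\boldsymbol y=XZ\boldsymbol\alpha$, whatever $\boldsymbol\alpha$ is. In the absence of noise, the observable minors $\det[X_I,\boldsymbol y]$ therefore satisfy a linear relation with small integer coefficients, from which the levels have disappeared.

There may be many other relations, and they need not have the form (5). We therefore do not try to recover $Z$ from $\boldsymbol\omega$. Let $A$ and $\boldsymbol u$ be the first $K$ rows of $X$ and $\boldsymbol y$. Expanding (4) along the last row gives

$$F_\omega=v_\omega y_n-\boldsymbol x_n^\top\boldsymbol g_\omega,\qquad v_\omega=\sum_I\omega_I\det A_I,\qquad\boldsymbol g_\omega=\sum_I\omega_I\,\iota_I\{\operatorname{adj}(A_I)\boldsymbol u\},\tag{6}$$

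where $\iota_I$ places a $K$-vector in the coordinates $I$ and sets the others to zero. Our estimator is

$$\tilde{\boldsymbol\beta}=\boldsymbol g_\omega/v_\omega.\tag{7}$$

When the $A_I$ are invertible, (7) is a signed average of all the $K$-sparse vectors that interpolate the first $K$ observations, with weights $\omega_I\det A_I$. The last observation serves to find the integers $\omega_I$.

### 3.3 Algorithm

**Algorithm 1** The input is $\tilde X,\tilde{\boldsymbol y},K,b,L$ and a threshold $\tau$.

1. Compute $w_I=\det[\tilde X_I,\tilde{\boldsymbol y}]$ for every $I$.
2. Apply Lemma 1 with $\rho=n\,n!\,2^{(b+1)n}\eta$, and call the result $\boldsymbol\omega$.
3. Evaluate (7) at the recorded data.
4. Put $\hat{\mathcal G}_0=\{j:|\tilde\beta_j|\le\tau\}$. Join two remaining indices when $|\tilde\beta_j-\tilde\beta_{j'}|\le\tau$, and take the connected components as the nonzero groups.
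5. Compute $\hat{\boldsymbol\beta}$ as in (2), with the estimated groups.

If the denominator in step 3 vanishes, or step 4 gives more than $K$ nonzero groups, return zero.

**Theorem 2** *There is an absolute constant $C$ for which the following holds. Assume (A1)–(A3), with $n=K+1$ and $L\ge L_0=CK(p^{2K}+b)$. Algorithm 1 runs in time polynomial in $p^K$ and $L$. With probability at least $1-\delta-2^{-b}$,*

1. *$\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^0\|_1\le2^{L_0-L}$;*
2. *if also $2^{L_0-L}\le\tau<\gamma_{\min}/2$, then $\hat{\mathcal G}=\mathcal G^0$ and $\hat{\boldsymbol\beta}=\hat{\boldsymbol\beta}^{\rm ora}$.*

The first conclusion needs no separation of the levels. The signs are used only in the final fit.

The running time is polynomial in the cost of best subset selection with $K$ variables, although there are exponentially many groupings. The class (A3) contains all bounded $K$-sparse vectors, for which we know of no method with cost $p^{o(K)}$ under (A1) with $n=K+1$.

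## 4 Extensions

### 4.1 General models with $K$ real parameters

Fix $K\ge0$ and $d\ge1$. Let $\mathcal P$ be the set of integer polynomials $P(\boldsymbol x,\boldsymbol a)$ in $p+K$ variables with total degree at most $d$ and $\|P\|_1\le2^b$. Replace (1) by

$$y_i=f_i(\boldsymbol x_i)+\epsilon_i,\qquad f_i(\boldsymbol x)=P_i(\boldsymbol x,\boldsymbol\alpha^0),\qquad P_i\in\mathcal P,\quad\boldsymbol\alpha^0\in[-2^b,2^b]^K.\tag{8}$$

Both $\boldsymbol\alpha^0$ and the $P_i$ are unknown. The vector $\boldsymbol\alpha^0$ is fixed, but the $P_i$ may depend on $X$ in any way. In (A2), read $f_i(\boldsymbol x_i)$ for $\boldsymbol x_i^\top\boldsymbol\beta^0$.

The real parameters can again be eliminated.

**Lemma 3** *There is an integer $D=D(K,d)$ such that, for $n=K+1$ and any $P_1,\dots,P_n\in\mathcal P$, some nonzero integer polynomial $F^*(X,Y_1,\dots,Y_n)$ has degree at most $D$, has $\|F^*\|_1\le2^{Db}$, and satisfies*

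$$F^*\{X,P_1(\boldsymbol x_1,\boldsymbol a),\dots,P_n(\boldsymbol x_n,\boldsymbol a)\}=0$$

*identically in $X$ and $\boldsymbol a$.*

Suppose that $F\{X,f_1(\boldsymbol x_1),\dots,f_n(\boldsymbol x_n)\}$ vanishes identically in $X$. Differentiation gives

$$\nabla f_i(\boldsymbol x_i)=-\frac{\nabla_{\boldsymbol x_i}F}{\partial F/\partial Y_i},$$

of which (7) is a special case. If the denominator is too small, then it is itself an approximate relation of lower degree, and we use it instead.

Put $M=3^{d+1}2^{b(d+1)}$, $q=2d+1$, $\theta=2^{-\lfloor L/(2q^D)\rfloor}$ and $\theta_r=\theta^{q^{D-r}}$ for $0\le r\le D$.

**Algorithm 2**

1. Apply Lemma 1, with $\rho=DM^D\eta$, to the values at $(\tilde X,\tilde{\boldsymbol y})$ of all monomials of degree at most $D$. The result is the coefficient vector of a polynomial $F_0$.
2. For $r=0,1,\dots$, choose $i$ such that $Y_i$ occurs in $F_r$, and put $F_{r+1}=\partial F_r/\partial Y_i$. Stop as soon as $\lambda=F_{r+1}(\tilde X,\tilde{\boldsymbol y})$ satisfies $|\lambda|>\theta_{r+1}$. If no $Y_i$ occurs, report failure.
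3. Let $\Phi(\boldsymbol\xi,Y)$ be $F_r$ evaluated at the recorded data, with observation $i$ replaced by $(\tilde{\boldsymbol x}_i+\boldsymbol\xi,\tilde y_i+Y)$. For $k=1,\dots,d$, compute
$$\hat h_k=-\lambda^{-1}\big[\Phi(\boldsymbol\xi,\hat h_1+\dots+\hat h_{k-1})\big]_k.\tag{9}$$
4. Return $i$ and $\hat f(\boldsymbol x)=\tilde y_i+\sum_{k=1}^d\hat h_k(\boldsymbol x-\tilde{\boldsymbol x}_i)$.

**Theorem 3** *There is a constant $C=C(K,d)$ for which the following holds. Consider model (8) under (A1) and (A2), with $p\ge2$, $n=K+1$ and $L\ge p^Cb$. Algorithm 2 runs in time polynomial in $p$ and $L$. With probability at least $1-\delta-2^{-b}$, it returns an index $i$ and a polynomial $\hat f$ with*

$$\|\hat f-f_i\|_1\le2^{-L/C}.$$

*In particular, it recovers the regression function when this is common to all observations.*

**Corollary 1** *Suppose instead that $n\ge K+1$. With probability at least $1-\delta-\binom n{K+1}2^{-b}$, repeated use of Algorithm 2 recovers $n-K$ of the functions $f_1,\dots,f_n$, with their indices, to the same accuracy.*

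Model (8) includes the following cases.

- Coefficients grouped by absolute value, or lying in an unknown $K$-dimensional subspace spanned by integer vectors of polynomial bit length.
- Models with interactions of bounded order and grouped coefficients.
- Phase retrieval, $y_i=(\boldsymbol x_i^\top\boldsymbol\beta^0)^2+\epsilon_i$, with grouped coefficients.
- Subjects who share $K$ unknown levels but each have their own grouping. One observation per subject reveals the whole coefficient vector of all but $K$ of them.

### 4.2 Many groups

The exponential dependence on $K$ can be removed when the design lies exactly on a fine grid and the levels are typical. We replace (A1) by the following assumption.

**(A4)** The $x_{ij}$ are independent integers in $[-2^B,2^B]$ and are recorded exactly. None takes any single value with probability greater than $2^{-2p^2-b}$.

**Algorithm 3**

1. Apply Lemma 1 to $\tilde{\boldsymbol y}$ with $\rho=\eta$, obtaining $\boldsymbol c\in\mathbb Z^n$.
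2. Reduce the lattice $\{(\boldsymbol z,2^p\boldsymbol c^\top X\boldsymbol z):\boldsymbol z\in\mathbb Z^p\}$. Let $U$ be the $p\times K$ matrix formed by the $\boldsymbol z$-parts of the first $K$ basis vectors.
3. Group the indices whose rows of $U$ are equal. The zero rows give the zero group.

**Theorem 4** *Let $1\le K<p$ and $n=K+1$. There are an absolute constant $C$ and a set $\mathcal E\subset[0,1]^K$ of Lebesgue measure at most $2^{-b}$, depending only on $K,p,B,b$, with the following property. In model (1), assume (A2) and (A4), with $K^0=K$, $\boldsymbol\alpha^0\in[0,1]^K\setminus\mathcal E$ and $L\ge CK^2B$. Then Algorithm 3 returns $\mathcal G^0$ with probability at least $1-2^{-b}$. Its running time is a polynomial in $p$ and $L$ that does not depend on $K$.*

The response must be generated by the discrete design itself. Rounding a continuous design afterwards would create errors too large for this theorem.

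## 5 Conclusions

For accurate data and a fixed number of levels, not knowing the groups costs exactly one observation, and requiring polynomial time costs no further observations. The same sample size suffices for every polynomial model of bounded degree with that many real parameters.

Two questions remain. We do not know whether the cost can be polynomial in $K$ for continuous designs. We also do not know how many digits an efficient method needs. For fixed $K$ and a standard Gaussian design, Theorem 1 requires order $p$ digits, whereas Theorem 2 uses order $p^{2K}$.

## Appendix

The norm $\|\cdot\|_1$ on polynomials is submultiplicative, and $|G|\le\|G\|_1$ on the cube. Let $F$ have degree at most $D$. Let $u_j,u_j'$ be numbers or polynomials of norm at most $M$, where $M\ge1$. Changing one factor of each monomial at a time gives

$$\|F(\boldsymbol u)\|_1\le M^D\|F\|_1,\qquad\|F(\boldsymbol u)-F(\boldsymbol u')\|_1\le DM^D\|F\|_1\max_j\|u_j-u_j'\|_1.\tag{10}$$

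**Proof of Theorem 1** Draw a subset $S$ of $\{K+1,\dots,p\}$ uniformly. Put $\mathcal G_1^0=\{1\}\cup S$ and $\mathcal G_k^0=\{k\}$ for $2\le k\le K$. Draw the $\alpha_k^0$ independently and uniformly from $[2k,2k+1]$. This prior is supported on $\Theta$.

In the first case we may take $n=K$. Given $(X,S)$, the density of $\boldsymbol y$ is at most $1/|\det(XZ^0)|$. The determinant is $|\mathcal G_1^0|^{1/2}$ times that of a standard Gaussian $K\times K$ matrix. Hence the density is at most $\Lambda=p$, except on an event of probability $o(1)$. In the second case it is at most $\sigma^{-n}\le\Lambda=2^{p/2}$.

Given $\boldsymbol\beta^0$, each $y_i$ is centered normal with variance $O(p)$. Thus $\|\boldsymbol y\|_\infty\le p$ with probability $1-o(1)$.

Fix $X$ and any randomization used by the estimator. The sets of $\boldsymbol y$ on which it returns the $2^{p-K}$ possible groupings are disjoint. Its average success probability is therefore at most

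$$o(1)+2^{K-p}(2p)^n\Lambda.$$

This tends to zero in the first case. It also does so in the second, where $(2p)^n\le2^{p/4}$. □

**Proof of Lemma 1** Reduce the lattice $\{(\boldsymbol c,\boldsymbol w^\top\boldsymbol c/\rho):\boldsymbol c\in\mathbb Z^N\}$ and take the first basis vector. The vector given by $\boldsymbol c^0$ has length at most $2^{1/2}H$. By (3), the first basis vector has length at most $2^{N/2}H$. Both bounds follow, since $\|\boldsymbol c\|_1\le N^{1/2}\|\boldsymbol c\|$ and $N\le2^N$. □

**Proof of Lemma 2** We may assume $G\ne0$. The inequality of Carbery and Wright (2001, Theorem 8) for log-concave probability measures gives

$$\mu\{|G|\le u^D\|G\|_{L^2(\mu)}\}\le C_0Du\quad(u>0),$$

with $C_0$ absolute. It remains to compare the two norms.

By the three-term recurrence, the Legendre polynomial of degree $k$ has coefficient norm at most $3^k$. Its normalizing factor is $(2k+1)^{1/2}\le2^k$. So each orthonormal product of Legendre polynomials of total degree at most $D$ has coefficient norm at most $6^D$. There are at most $(m+1)^D$ such products. Expanding $G$ in them gives $\|G\|_1\le\{6(m+1)\}^D\|G\|_{L^2(\mu)}$. Now take $u=6(m+1)t$. □

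**Proof of Theorem 2** Put $H=p^K$ and $\bar H=2^NH$. For each $\boldsymbol\omega$, let $G_\omega(X)=F_\omega(X,X\boldsymbol\beta^0)$. Both $G_\omega$ and $v_\omega$ are polynomials of degree at most $n$ in the $np$ entries of $X$. Different sets $I$ contribute different monomials to $v_\omega$, so $\|v_\omega\|_1\ge1$ for every nonzero integer vector $\boldsymbol\omega$.

*The good event.* Define $t$ by $2(3\bar H)^NC_1n^2pt=2^{-2b}$. There are at most $(3\bar H)^N$ integer vectors with $\|\boldsymbol\omega\|_1\le\bar H$. By Lemma 2 and (A1), with probability at least $1-\delta-2^{-b}$, the matrix $X$ lies in the cube and

$$|G_\omega(X)|\ge t^n\|G_\omega\|_1,\qquad|v_\omega(X)|\ge t^n\tag{11}$$

for all such nonzero $\boldsymbol\omega$. We work on this event, which does not involve the errors.

*The effect of the errors.* All entries of $(X,X\boldsymbol\beta^0)$ and $(\tilde X,\tilde{\boldsymbol y})$ are bounded by $2^{b+1}$. A tilde will denote evaluation at the second point, and its absence evaluation at the first. As polynomials in $(X,\boldsymbol y)$,

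$$\|v_\omega\|_1+\sum_j\|g_{\omega,j}\|_1=\|F_\omega\|_1\le n!\,\|\boldsymbol\omega\|_1.$$

Hence (10) gives

$$|\tilde F_\omega-G_\omega(X)|\le\rho\|\boldsymbol\omega\|_1,\qquad|\tilde v_\omega-v_\omega|+\|\tilde{\boldsymbol g}_\omega-\boldsymbol g_\omega\|_1\le\rho\|\boldsymbol\omega\|_1.\tag{12}$$

*A short relation exists.* Append coordinate vectors to $Z^0$ to obtain a $p\times K$ matrix $Z$ of rank $K$. Put $\omega_I^0=\det Z^I$. Then $\boldsymbol\omega^0\ne\mathbf0$. Moreover, $\|\boldsymbol\omega^0\|_1$ is at most the product of the $l_1$-norms of the columns of $Z$, which is at most $H$.

By (5), $G_{\omega^0}=0$, so (12) gives $|\tilde F_{\omega^0}|\le H\rho$. By Lemma 1, the vector $\boldsymbol\omega$ found in step 2 has $\|\boldsymbol\omega\|_1\le\bar H$ and $|\tilde F_\omega|\le e$, where $e=\bar H\rho$. Then (11) and (12) give

$$\|G_\omega\|_1\le2et^{-n}.\tag{13}$$

*Every short relation determines the coefficients.* By (6),

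$$G_\omega(X)=\sum_jx_{nj}R_j(A),\qquad R_j(A)=v_\omega(A)\beta_j^0-g_{\omega,j}(A,A\boldsymbol\beta^0).$$

The $R_j$ do not involve the last row of $X$, so $\|G_\omega\|_1=\sum_j\|R_j\|_1$. Since $A$ lies in the cube, (13) yields

$$\|v_\omega\boldsymbol\beta^0-\boldsymbol g_\omega\|_1=\sum_j|R_j(A)|\le2et^{-n}.$$

By (12) and (A3), $\|\tilde v_\omega\boldsymbol\beta^0-\tilde{\boldsymbol g}_\omega\|_1\le2et^{-n}+2^be$.

Since $N\le p^K$, we have $\log(1/t)=O(p^{2K}+b)$. For a large absolute constant $C$, it follows that $2^{b+2}t^{-2n}e\le2^{L_0-L}\le1$. In particular $e\le t^n/2$, so $|\tilde v_\omega|\ge t^n/2$ by (11) and (12). Therefore

$$\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^0\|_1\le2t^{-n}(2t^{-n}+2^b)e\le2^{b+2}t^{-2n}e\le2^{L_0-L}.$$

Under the further condition on $\tau$, each coordinate and each difference of two coordinates is estimated to within $\tau$. Its true value is either zero or greater than $2\tau$ in absolute value. So step 4 returns $\mathcal G^0$, and step 5 returns (2).

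Steps 1–4 take time polynomial in $p^K$ and $L$. Step 5 can be carried out by examining the at most $2^K$ active sets. □

**Proof of Lemma 3** Put $m=(dn)^K+1$. For $\boldsymbol e\in\{0,\dots,m-1\}^n$, let $Q_e=\prod_iP_i(\boldsymbol x_i,\boldsymbol a)^{e_i}$. Its degree in each $a_k$ is less than $dnm$. As a polynomial in $\boldsymbol a$, it is therefore described by $(dnm)^K<m^n$ coefficients. Each coefficient is an integer polynomial in $X$ of degree at most $dnm$ and norm at most $2^{bnm}$.

Form the matrix whose $m^n$ columns list these coefficients. Its rank $r$ over $\mathbb Q(X)$ satisfies $1\le r<m^n$. Choose a nonsingular $r\times r$ submatrix and one further column. Cramer's rule gives a nonzero vector $(c_e(X))$, supported on these $r+1$ columns, whose entries are signed $r\times r$ minors. It is annihilated by the chosen rows, and hence by all rows.

Then $F^*=\sum_ec_e(X)Y_1^{e_1}\cdots Y_n^{e_n}$ satisfies the identity. Its degree is at most $(rd+1)nm$, and its norm is at most $(r+1)!\,2^{bnmr}$. Since $r$, $m$ and $n$ are bounded in terms of $K$ and $d$, a suitable $D$ exists. □

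**Proof of Theorem 3** Implied constants depend only on $K$ and $d$. Let $N=p^{O(1)}$ be the number of monomials in step 1, and put $J=D!\,2^{N+Db}$.

*The good event.* Take $P_1,\dots,P_n\in\mathcal P$ and an integer polynomial $F$ of degree at most $D$ with $\|F\|_1\le J$. Put

$$G(X)=F\{X,P_1(\boldsymbol x_1,\boldsymbol\alpha^0),\dots,P_n(\boldsymbol x_n,\boldsymbol\alpha^0)\}.$$

This polynomial has degree at most $dD$. The logarithm of the number of choices of $(F,P_1,\dots,P_n)$ is at most $p^{O(1)}b$. By Lemma 2 there is $t\le1$, with $\log(1/t)\le p^{O(1)}b$, such that

$$|G(X)|\ge t^{dD}\|G\|_1\quad\text{for all these choices},\tag{14}$$

outside a subset of the cube of measure at most $2^{-2b}$. By (A1), with probability at least $1-\delta-2^{-b}$, the matrix $X$ lies in the cube and satisfies (14). We work on this event. It covers all choices of the $P_i$, so these may depend on $X$.

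Put $W=3dDM^{D+1}J(3/t)^{dD}$, so that $\log W\le p^{O(1)}b$. For large $C$ we have $L\ge4q^D\log(6W)$. Consequently

$$W\eta\le2^{-L/2}\le\theta_0\le\dots\le\theta_D=\theta,\qquad3W\theta\le2^{-L/(4q^D)}<1.\tag{15}$$

*Step 1.* All true and recorded entries are bounded by $M$. By (10),

$$|F(\tilde X,\tilde{\boldsymbol y})-G(X)|\le\rho\|F\|_1.\tag{16}$$

For the polynomial $F^*$ of Lemma 3 we have $G=0$. Lemma 1 therefore gives $\|F_0\|_1\le2^{N+Db}$ and $|F_0(\tilde X,\tilde{\boldsymbol y})|\le J\rho\le W\eta\le\theta_0$.

*Step 2.* Each $F_r$ is a nonzero integer polynomial of degree at most $D-r$ and norm at most $J$. Write $G_r$ for the corresponding polynomial in $X$. If $|F_r(\tilde X,\tilde{\boldsymbol y})|\le\theta_r$, then (14)–(16) give

$$\|G_r\|_1\le2t^{-dD}\theta_r<1.\tag{17}$$

Such an $F_r$ must involve some $Y_i$, for otherwise $G_r=F_r$ would have norm at least one. Thus step 2 does not fail. The degree drops at each iteration, so the step stops at some $r<D$. For this $r$, (17) holds, and with $\zeta=\theta_{r+1}$ we have

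$$\theta_r=\zeta^q,\qquad|\lambda|>\zeta,\qquad\lambda=\partial_Y\Phi(\mathbf0,0).$$

*Step 3.* Let $h(\boldsymbol\xi)=f_i(\tilde{\boldsymbol x}_i+\boldsymbol\xi)-f_i(\tilde{\boldsymbol x}_i)$. Since $\|f_l\|_1\le2^{b(d+1)}$, (10) gives

$$\|h\|_1\le M/3,\qquad|\tilde y_l|\le M/3,\qquad|\tilde y_l-f_l(\tilde{\boldsymbol x}_l)|\le dM\eta\quad(l=1,\dots,n).\tag{18}$$

Let $\tilde X(\boldsymbol\xi)$ be $\tilde X$ with row $i$ replaced by $\tilde{\boldsymbol x}_i+\boldsymbol\xi$. Its entries have norm at most 3. Both $\Phi(\boldsymbol\xi,h)$ and $G_r\{\tilde X(\boldsymbol\xi)\}$ are obtained by substitution in $F_r$. The substitutions differ only by the constants $\tilde y_l-f_l(\tilde{\boldsymbol x}_l)$ in the $Y$-variables. Hence (10), (15), (17) and (18) give

$$\|\Phi(\boldsymbol\xi,h)\|_1\le3^{dD}\|G_r\|_1+dDM^{D+1}J\eta\le W\zeta^q.\tag{19}$$

Write $h_k=[h]_k$ and $h_{<k}=h_1+\dots+h_{k-1}$, and similarly for $\hat h$. Since $h$ has no constant term, Taylor expansion in $Y$ gives

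$$[\Phi(\boldsymbol\xi,h)]_k=\lambda h_k+[\Phi(\boldsymbol\xi,h_{<k})]_k.$$

Comparing with (9), we obtain

$$\lambda(h_k-\hat h_k)=[\Phi(\boldsymbol\xi,h)]_k-[\Phi(\boldsymbol\xi,h_{<k})-\Phi(\boldsymbol\xi,\hat h_{<k})]_k.$$

Let $\Delta_k=\sum_{l\le k}\|h_l-\hat h_l\|_1$, with $\Delta_0=0$. If $\Delta_{k-1}\le1$, all arguments of $F_r$ in the last bracket have norm at most $M$. By (10), that bracket has norm at most $W\Delta_{k-1}$. Using (19) and $3W\zeta\le1$, we get

$$\Delta_k\le\Delta_{k-1}+\zeta^{-1}W(\zeta^q+\Delta_{k-1})\le\zeta^{-2}\max\{\zeta^q,\Delta_{k-1}\}.$$

By induction, $\Delta_k\le\zeta^{q-2k}\le1$ for $k\le d$. In particular $\Delta_d\le\zeta\le\theta$.

*Step 4.* We have $f_i(\boldsymbol x)=f_i(\tilde{\boldsymbol x}_i)+h(\boldsymbol x-\tilde{\boldsymbol x}_i)$. By (10), (15) and (18),

$$\|\hat f-f_i\|_1\le dM\eta+3^d\theta\le W\theta\le2^{-L/(4q^D)}.$$

This proves the bound for $C\ge4q^D$. Apart from Lemma 1, the algorithm performs a bounded number of operations on polynomials of bounded degree in $O(p)$ variables. Its running time is therefore polynomial. □

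**Proof of Corollary 1** Require (14) for each set of $K+1$ rows. The exceptional subset of the cube has measure at most $\binom n{K+1}2^{-2b}$, so (A1) gives the stated probability. Apply Algorithm 2 to any $K+1$ remaining observations, remove the returned index, and repeat until $K$ observations remain. □

**Proof of Theorem 4** Let $V$ be the column space of $Z^0$. For $\boldsymbol z\notin V$, the determinant $\det[XZ^0,X\boldsymbol z]$ is a nonzero polynomial of degree $n$ in the entries of $X$.

A nonzero polynomial of degree $n$ in independent variables, each with atoms of mass at most $\pi$, vanishes with probability at most $n\pi$. This follows by the induction of Schwartz (1980). There are at most $2^{p(p+1)}$ integer vectors with $\|\boldsymbol z\|_\infty<2^p$, and $n2^{p(p+1)}\le2^{2p^2}$. By (A4), with probability at least $1-2^{-b}$,

$$\det[XZ^0,X\boldsymbol z]\ne0\quad\text{for all }\boldsymbol z\in\mathbb Z^p\setminus V\text{ with }\|\boldsymbol z\|_\infty<2^p.\tag{20}$$

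We work on this event. Since $K<p$, some coordinate vector lies outside $V$, and so $XZ^0$ has rank $K$.

Put $H=n!\,(p2^B)^K$, $\bar H=2^nH$, $Q=p2^B\bar H$ and $t=2^{-b-1}(3Q)^{-K}$. Let $\mathcal E$ be the set of $\boldsymbol\alpha\in[0,1]^K$ for which $|\boldsymbol m^\top\boldsymbol\alpha|\le t$ for some nonzero integer vector $\boldsymbol m$ with $\|\boldsymbol m\|_\infty\le Q$. Each $\boldsymbol m$ excludes a set of measure at most $2t$. Hence $\mathcal E$ has measure at most $2^{-b}$.

Assumption (A4) forces $B\ge\max\{p,b\}$. Thus $\log(2\bar H/t)=O(K^2B)$, and $2\bar H\eta\le t$ when $C$ is large.

Let $\boldsymbol c^0$ be the vector of signed maximal minors of $XZ^0$, so that $\boldsymbol w^\top\boldsymbol c^0=\det[XZ^0,\boldsymbol w]$ for every $\boldsymbol w$. It is nonzero, $\|\boldsymbol c^0\|_1\le H$, and $|\tilde{\boldsymbol y}^\top\boldsymbol c^0|\le H\eta$.

By Lemma 1 and (A2), the integer vector $\boldsymbol m=(XZ^0)^\top\boldsymbol c$ satisfies $\|\boldsymbol m\|_\infty\le Q$ and $|\boldsymbol m^\top\boldsymbol\alpha^0|\le2\bar H\eta\le t$. Since $\boldsymbol\alpha^0\notin\mathcal E$, we have $\boldsymbol m=\mathbf0$. Hence $\boldsymbol c$ is a nonzero multiple of $\boldsymbol c^0$.

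The $K$ group indicators now give linearly independent vectors of length at most $p^{1/2}$ in the lattice of step 2. By (3), the first $K$ reduced vectors have length less than $2^p$. Their last coordinates are multiples of $2^p$, so they vanish. By (20), their $\boldsymbol z$-parts lie in $V$.

Therefore $U=Z^0T$ for an invertible $K\times K$ matrix $T$. The rows of $T$ are distinct and nonzero, so step 3 returns $\mathcal G^0$. Both reductions have rank at most $p$ and entries of $O(L)$ bits, which gives the running time. □

## References

Bardet, M., Briaud, P., Bros, M., Gaborit, P., Neiger, V., Ruatta, O., Tillich, J.-P. (2020a). An algebraic attack on rank metric code-based cryptosystems. In *EUROCRYPT 2020*.

Bardet, M., Bros, M., Cabarcas, D., Gaborit, P., Perlner, R., Smith-Tone, D., Tillich, J.-P., Verbel, J. (2020b). Improvements of algebraic attacks for solving the rank decoding and MinRank problems. In *ASIACRYPT 2020*.

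Behdin, K., Benbaki, R., Radchenko, P., Mazumder, R. (2026). *Modeling with categorical features via exact fusion and sparsity regularisation*. arXiv:2603.25854.

Bondell, H. D., Reich, B. J. (2008). Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics*, *64*, 115–123.

Carbery, A., Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, *8*, 233–248.

Diakonikolas, I., Kane, D. M. (2022). Non-Gaussian component analysis via lattice basis reduction. In *Conference on Learning Theory*.

Frieze, A. M. (1986). On the Lagarias–Odlyzko algorithm for the subset sum problem. *SIAM Journal on Computing*, *15*, 536–539.

Gamarnik, D., Zadik, I. (2018). *High dimensional linear regression using lattice basis reduction*. arXiv:1803.06716.

Gamarnik, D., Kızıldağ, E. C., Zadik, I. (2021). Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. *IEEE Transactions on Information Theory*, *67*, 8109–8139.

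Gelfand, I. M., Kapranov, M. M., Zelevinsky, A. V. (1994). *Discriminants, resultants, and multidimensional determinants*. Boston: Birkhäuser.

Kannan, R., Lenstra, A. K., Lovász, L. (1988). Polynomial factorization and nonrandomness of bits of algebraic and some transcendental numbers. *Mathematics of Computation*, *50*, 235–250.

Ke, Z. T., Fan, J., Wu, Y. (2015). Homogeneity pursuit. *Journal of the American Statistical Association*, *110*, 175–194.

Lagarias, J. C., Odlyzko, A. M. (1985). Solving low-density subset sum problems. *Journal of the ACM*, *32*, 229–246.

Lenstra, A. K., Lenstra, H. W., Lovász, L. (1982). Factoring polynomials with rational coefficients. *Mathematische Annalen*, *261*, 515–534.

Mangasarian, O. L., Recht, B. (2011). Probability of unique integer solution to a system of linear equations. *European Journal of Operational Research*, *214*, 27–30.

Nguyen, P., Stern, J. (1999). The hardness of the hidden subset sum problem and its cryptographic implications. In *CRYPTO '99*.

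Qin, S., Ding, H., Wu, Y., Liu, F. (2021). High-dimensional sign-constrained feature selection and grouping. *Annals of the Institute of Statistical Mathematics*, *73*, 787–819.

Schwartz, J. T. (1980). Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, *27*, 701–717.

She, Y. (2010). Sparse regression with exact clustering. *Electronic Journal of Statistics*, *4*, 1055–1096.

Shen, X., Huang, H. C., Pan, W. (2012). Simultaneous supervised clustering and feature selection over a graph. *Biometrika*, *99*, 899–914.

Tibshirani, R., Saunders, M., Rosset, S., Zhu, J., Knight, K. (2005). Sparsity and smoothness via the fused lasso. *Journal of the Royal Statistical Society: Series B*, *67*, 91–108.

Wang, W., Wu, S., Zhu, Z., Zhou, L., Song, P. X.-K. (2022). *Supervised homogeneity fusion: A combinatorial approach*. arXiv:2201.01036.

Wu, Y., Verdú, S. (2010). Rényi information dimension: Fundamental limits of almost lossless analog compression. *IEEE Transactions on Information Theory*, *56*, 3721–3748.

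Zadik, I., Song, M. J., Wein, A. S., Bruna, J. (2022). Lattice-based methods surpass sum-of-squares in clustering. In *Conference on Learning Theory*.

Zhu, Y., Shen, X., Pan, W. (2013). Simultaneous grouping pursuit and feature selection over an undirected graph. *Journal of the American Statistical Association*, *108*, 713–725.
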